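# Finite-Sample Limits of Learning a Misspecified ReLU Neuron: A Computational Threshold at $4-2\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

For misspecified ReLU regression with symmetric and hypercontractive features, Wu et al. (2023) bounded the risk of GLM-tron by $C\cdot\mathrm{OPT}$ plus a dimension-free statistical error, where $C$ is an unspecified absolute constant. This paper asks how small $C$ can be made by an efficient learner that keeps this statistical error. We find a sharp threshold at $4-2\sqrt2\approx1.172$. For every smaller constant, we construct problems in $d$ dimensions on which a statistical query algorithm with the accuracy of $d^{2-\epsilon}$ samples needs $\exp(\Omega(d^{\epsilon/2}))$ queries, even if it may output an arbitrary predictor. A corresponding bound holds for low-degree tests. For every larger constant, we give a polynomial-time algorithm with the same instance-wise statistical error as the GLM-tron bound, up to a constant factor. The threshold is computational: an inefficient estimator attains every constant above $1$, while GLM-tron itself cannot go below $2$.

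## 1 Introduction

Learning with more parameters than samples is commonly explained by risk bounds that depend on the spectrum of the data covariance and not on the dimension. For linear regression, such bounds are known for interpolation and for stochastic gradient descent (SGD) (Bartlett et al., 2020; Zou et al., 2021; Wu et al., 2022). The SGD bounds tolerate misspecification: the risk approaches that of the best linear predictor.

Wu et al. (2023) extended this theory to a single ReLU neuron. There misspecification has a price, since the risk is only shown to come within a constant factor of the optimum. We determine how much of this price is necessary.

**High-Dimensional ReLU Regression.** Let $(x,y)\in\mathbb R^d\times\mathbb R$ be random. For a predictor $h$ and a weight vector $w$, write
$$\mathcal R(h):=\mathbb E(h(x)-y)^2,\qquad \mathcal R(w):=\mathbb E(\mathrm{ReLU}(x^\top w)-y)^2,\qquad \mathrm{OPT}:=\min_w\mathcal R(w).$$
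Given $N$ independent samples, GLM-tron (Kakade et al., 2011) starts at $w_0=0$ and iterates
$$w_t=w_{t-1}-\gamma_t\big(\mathrm{ReLU}(x_t^\top w_{t-1})-y_t\big)x_t .$$
For symmetric features with hypercontractivity parameter $\alpha$, Theorem 5.2 of Wu et al. (2023) gives
$$\mathbb E\,\mathcal R(w_N)\le C\cdot\mathrm{OPT}+O(\mathcal E_N).\tag{1}$$
The constant $C$ does not depend on $\alpha$. The statistical error $\mathcal E_N$, recalled in Section 3, is dimension-free and is $\tilde O(d/N)$ in the classical regime. We show that the limit for improving $C$ is
$$C_\star:=4-2\sqrt2=1.1715\ldots$$

**Contribution 1 (Lower Bound).** For every $C<C_\star$ we construct problems that satisfy all the assumptions behind (1), with identity covariance, labels in $\{\pm1\}$ and a constant $\alpha$. On these problems $\mathcal E_N\to0$ once $N\gg d\log d$. Yet efficient statistical query (SQ) algorithms cannot reach risk $C\cdot\mathrm{OPT}+o(1)$ with the accuracy of $d^{2-\epsilon}$ samples. The bound holds for improper learners, and we prove a corresponding bound for low-degree tests.

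**Contribution 2 (Matching Upper Bound).** For every $\eta>0$ we give a polynomial-time algorithm with risk $(C_\star+\eta)\mathrm{OPT}+O_\eta(\mathcal E_N)$. The error $\mathcal E_N$ is the one in (1), so the guarantee covers the overparameterized regime.

**Contribution 3 (Comparison with GLM-tron).** GLM-tron cannot satisfy (1) with $C<2$. In the other direction, an inefficient variant of our algorithm has risk $(1+\eta)\mathrm{OPT}+O_\eta(\mathcal E_N)$. Factors between $1$ and $C_\star$ are therefore statistically attainable but computationally hard in the models above.

**Contribution 4 (Techniques).** Both bounds come from the two extreme ways to distribute $x^\top w$ when only its first two moments are known. We turn these extremes into a convex relaxation of the risk, and into the two label-conditional laws of the hard problem. We then solve the relaxation in coordinates produced by linear SGD, so that it inherits the bias and variance of SGD.

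Our lower bounds are unconditional within the SQ and low-degree models. They do not cover all polynomial-time algorithms, or sample sizes beyond $d^2$.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 give the lower bounds, the upper bound and the comparison with GLM-tron. Section 7 explains the main ideas and Section 8 concludes. The appendices contain the full proofs.

## 2 Related Work

**ReLU Regression.** Constant-factor guarantees are known for log-concave and other well-spread features (Diakonikolas et al., 2020a; 2022b; Wang et al., 2023), and for Gaussian features with an arbitrary bias (Guo and Vijayaraghavan, 2025). Some of these use nearly linear sample sizes, but their constants are not optimized. Factors $1+\eta$ are known for features with sub-Gaussian densities (Diakonikolas et al., 2020a) and for biased ReLU networks with Gaussian features (Liu et al., 2026). These schemes have cost $d^{k}$ with $k$ growing as $\eta\to0$, and they do not apply under a fourth-moment condition alone.

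Without distributional assumptions, no constant factor is efficiently achievable under standard hardness assumptions (Diakonikolas et al., 2022a). For Gaussian features, risk $\mathrm{OPT}+\epsilon$ is hard (Goel et al., 2019; Diakonikolas et al., 2020b; 2021). The SQ constructions in the last two papers also exclude some unspecified factor above $1$ at any fixed polynomial sample size. We know of no earlier matching upper and lower bounds on the factor in (1).

**Symmetric Features.** Goel et al. (2018) and Ge et al. (2019) used the fact that under symmetry only the odd part $z/2$ of $\mathrm{ReLU}(z)$ correlates with linear functions. Wu et al. (2023) combined this fact with the operator analysis of linear SGD. Our first stage rests on the same two ingredients. Our second stage replaces $ww^\top$ by a positive semidefinite matrix, as in phase retrieval (Candès et al., 2013).

**Hidden-Direction Lower Bounds.** We use the moment-matching framework of Diakonikolas et al. (2017) in its label-conditional form (Diakonikolas et al., 2019; Damian et al., 2024). Our two conditional laws are noisy versions of the planted Rademacher and planted sparse vectors studied by Mao and Wein (2021). The noise removes the exact discrete structure used by lattice algorithms (Zadik et al., 2022). We derive the SQ and low-degree bounds from one moment estimate, following Brennan et al. (2021). These tools are standard. The new parts are the extremal ReLU problem and the algorithm showing that no other problem is worse.

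## 3 Preliminaries

Let $H:=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The dimension $d$ is finite but arbitrary. Restricting to the span of the features, we may assume that $H$ is invertible. We write $\|a\|_H^2:=a^\top Ha$.

**Assumption 3.1 (Symmetry).** The vectors $x$ and $-x$ have the same distribution.

**Assumption 3.2 (Hypercontractivity).** For every $a\in\mathbb R^d$, $\mathbb E(a^\top x)^4\le\alpha\|a\|_H^4$.

**Assumption 3.3 (Misspecified noise).** We have $\mathbb Ey^2<\infty$, and some minimizer $w_*$ of $\mathcal R(w)$ satisfies
$$\mathbb E\big[(y-\mathrm{ReLU}(x^\top w_*))^2xx^\top\big]\preceq\sigma^2H .$$

Assumption 3.1 is the main case of the symmetry condition of Wu et al. (2023), and Assumption 3.3 is their noise condition. By Cauchy–Schwarz, Assumption 3.2 is equivalent to their condition that $\mathbb E[(x^\top Ax)xx^\top]\preceq\alpha\operatorname{tr}(HA)H$ for all $A\succeq0$.

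**The Statistical Error.** Let $N>100$ and $N_{\rm eff}:=N/\log_2N$. As in Wu et al. (2023), the stepsize starts at $\gamma_0<1/(8\alpha\operatorname{tr}H)$ and is halved every $N_{\rm eff}$ steps. Set
$$D_{\rm eff}:=\sum_i\min\{1,(\gamma_0N_{\rm eff}\lambda_i)^2\},\qquad \tau^2:=\sigma^2+\alpha\big(\mathrm{OPT}+\|w_*\|_H^2\big).$$
With the best choice of its spectral cutoff, the error term in their theorem is, up to an absolute constant,
$$\mathcal E_N:=\Big\|\prod_{t=1}^N\Big(I-\frac{\gamma_t}2H\Big)w_*\Big\|_H^2+\tau^2\,\frac{D_{\rm eff}}{N_{\rm eff}}.\tag{2}$$
We have $\lambda_i\prod_t(1-\gamma_t\lambda_i/2)^2\le1/\sum_t\gamma_t$ and $D_{\rm eff}\le d$. So the choice $\gamma_0=1/(16\alpha\operatorname{tr}H)$ gives
$$\mathcal E_N\lesssim\frac{\alpha\operatorname{tr}(H)\|w_*\|^2+\tau^2d}{N_{\rm eff}}.\tag{3}$$

**Definition 3.4 (Statistical queries; Feldman et al., 2017).** Given a function $\varphi(x,y)\in[0,1]$ with mean $\bar\varphi$, a $\mathrm{VSTAT}(N)$ oracle returns any number within $\max\{1/N,\sqrt{\bar\varphi(1-\bar\varphi)/N}\}$ of $\bar\varphi$. An SQ algorithm accesses the distribution only through such queries. It may be adaptive and randomized.

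Here $N$ plays the role of the sample size, and the number of queries is a lower bound on the running time.

**Notation.** We write $y_+:=\max\{y,0\}$, $y_-:=\max\{-y,0\}$ and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We fix
$$\theta:=2-\sqrt2,\qquad R_\star:=2\sqrt2-2 .$$
These numbers satisfy
$$C_\star=2\theta,\qquad C_\star-1=(1-\theta)^2=\frac{\theta^2}2,\qquad R_\star=2(1-\theta)=1-\frac{\theta^2}2=\sqrt2\,\theta.\tag{4}$$
Finally, let $w_\circ:=2H^{-1}\mathbb E[yx]$. Under Assumption 3.1, this is the point where the expected GLM-tron update vanishes.

## 4 Lower Bounds for Misspecified ReLU Regression

In the hard problems the label depends on one hidden direction. Along it, positive examples have nearly constant magnitude, and negative examples are usually close to zero.

**Definition 4.1 (Hard problems).** Fix $\alpha\ge3$ and put $\delta:=\alpha^{-1/2}$. For a unit vector $v\in\mathbb R^d$, the distribution $P_v$ is generated as follows.

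1. Let $y=1$ with probability $\theta$, and $y=-1$ otherwise.
2. If $y=1$, let $Z_0$ be uniform on $\{\pm1\}$. If $y=-1$, let $Z_0$ take each of the values $\pm1/\delta$ with probability $\delta^2/2$, and the value $0$ otherwise.
3. With independent $G\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I)$, set
$$Z:=\sqrt{1-\delta^2}\,Z_0+\delta G,\qquad x:=Zv+(I-vv^\top)g .$$

Under the null distribution $P_0$, the label has the same law and $x\sim\mathcal N(0,I)$ is independent of it.

**Lemma 4.2 (Properties of the hard problems).** Every $P_v$ satisfies Assumptions 3.1–3.3 with $H=I$, parameter $\alpha$, $\|w_*\|^2\le8$ and $\sigma^2=17\alpha$. Moreover,
$$\mathrm{OPT}\le(1+\alpha^{-1/2})R_\star,\qquad \operatorname{Var}(y)=C_\star R_\star .$$

The next theorem says that an SQ algorithm can do essentially no better than the best constant predictor.

**Theorem 4.3 (SQ lower bound).** For every $\alpha\ge3$ there is $c_\alpha>0$ such that the following holds for all $d$ and $N$. Consider any SQ algorithm that makes at most $q$ queries and outputs a measurable function $h$. There are $\mathrm{VSTAT}(N)$ oracles for the distributions $P_v$ such that, for uniformly random $v$, with probability at least $1-3(q+1)\exp(-c_\alpha d/\sqrt N)$,
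$$\mathcal R(h)\ \ge\ C_\star R_\star-\sqrt{2/N}\ \ge\ \frac{4-2\sqrt2}{1+\alpha^{-1/2}}\cdot\mathrm{OPT}-\sqrt{2/N}.$$

**Corollary 4.4 (No factor below $C_\star$).** Fix $1\le C<C_\star$ and $\epsilon\in(0,1)$, and let $N=\lceil d^{2-\epsilon}\rceil$. Fix $\alpha\ge3$ with $C(1+\alpha^{-1/2})<C_\star$. Any SQ algorithm that attains risk $C\cdot\mathrm{OPT}+o(1)$ on every $P_v$, with probability at least $1/2$ or in expectation, makes $\exp(\Omega_{\alpha}(d^{\epsilon/2}))$ queries to $\mathrm{VSTAT}(N)$.

By (3), these problems have $\mathcal E_N\lesssim\alpha d^{\epsilon-1}\log d$ for the stepsize chosen there. So the corollary rules out (1) with $C<C_\star$ for efficient SQ algorithms. It still does so if $\mathcal E_N$ is replaced by any fixed positive power of itself, and multiplied by a polylogarithmic factor and an arbitrary function of $\alpha$.

**Low-Degree Tests.** A learner with factor $C<C_\star$ distinguishes $P_v$ from $P_0$: clip its predictor to $[-1,1]$ and estimate the risk on held-out data. Low-degree polynomials cannot make this distinction, which is the usual evidence of hardness for algorithms that see the samples directly (Kunisky et al., 2019).

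**Theorem 4.5 (Low-degree lower bound).** Let $f$ be a sum of functions in $L^2(P_0^N)$, each depending on at most $k$ of the $N$ samples. In particular, $f$ may be any polynomial of degree $k$. If $Nk\le c_\alpha d^2$, then for uniformly random $v$,
$$\big(\mathbb E_v\mathbb E_{P_v^N}f-\mathbb E_{P_0^N}f\big)^2\le\frac{Nk}{c_\alpha d^2}\operatorname{Var}_{P_0^N}(f).$$

## 5 A Matching Upper Bound

**A Lifted Risk.** For $w\in\mathbb R^d$ and $\Sigma\succeq0$, define
$$m(x):=x^\top w,\qquad r(x):=\sqrt{m(x)^2+x^\top\Sigma x}.$$
These are the mean and the root mean square of $x^\top W$ for a random weight vector $W$ with mean $w$ and covariance $\Sigma$. The lifted loss and lifted risk are
$$\ell_{w,\Sigma}(x,y):=\tfrac12r^2-ym-y_+r+y_-|m|+y^2,\qquad L(w,\Sigma):=\mathbb E\,\ell_{w,\Sigma}(x,y).\tag{5}$$
The associated predictor is
$$h_{w,\Sigma}(x):=\mathrm{ReLU}(m)+\theta\cdot\frac{r-|m|}2 .$$

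**Lemma 5.1 (Rounding).** Under Assumption 3.1, for all $w$ and $\Sigma\succeq0$:

(A) $L(w,0)=\mathcal R(w)$;

(B) $\mathcal R(h_{w,\Sigma})\le C_\star L(w,\Sigma)$;

(C) $\|w-w_\circ\|_H^2\le4\mathcal R(h_{w,\Sigma})$ and $\langle H,\Sigma\rangle\le4L(w,\Sigma)$.

**The Algorithm.** The input is $2N$ independent samples, the stepsizes of Section 3 and a parameter $\mu>0$.

*Stage 1.* From the first $N$ samples, form the matrix $S\in\mathbb R^{d\times N}$ whose $t$-th column is
$$\Big(I-\frac{\gamma_N}2x_Nx_N^\top\Big)\cdots\Big(I-\frac{\gamma_{t+1}}2x_{t+1}x_{t+1}^\top\Big)\frac{\gamma_t}2x_t .$$
Thus $Sz$ is the last iterate of linear SGD started at zero, with stepsizes $\gamma_t/2$ and labels $z\in\mathbb R^N$. Set
$$u:=2S(y_1,\dots,y_N)^\top,\qquad T:=\sqrt N\,S .$$

*Stage 2.* Let $\mathcal K:=\{(b,Q):b\in\mathbb R^N,\ Q\succeq bb^\top\}$. Identify $(b,Q)\in\mathcal K$ with
$$w=u+Tb,\qquad \Sigma=T(Q-bb^\top)T^\top .$$
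Using the remaining samples, solve
$$\min_{(b,Q)\in\mathcal K}\ \frac1N\sum_{t=N+1}^{2N}\ell_{w,\Sigma}(x_t,y_t)+\mu\operatorname{tr}Q.\tag{6}$$
Output $\hat h:=h_{\hat w,\hat\Sigma}$, where $(\hat w,\hat\Sigma)$ corresponds to a minimizer.

Both $m$ and $r^2$ are affine in $(b,Q)$, so every term of (5) is convex. The set $\mathcal K$ is given by $\left(\begin{smallmatrix}1&b^\top\\b&Q\end{smallmatrix}\right)\succeq0$. Hence (6) can be written as a semidefinite program of size polynomial in $N$. Since $\ell_{w,\Sigma}\ge-y^2$, the penalty confines its solutions to an explicit bounded set. It can therefore be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Such an error adds only $O(\varepsilon)$ to the bounds below.

**Theorem 5.2 (Risk bounds for the lifted estimator).** There are absolute constants $c_1,c_2>0$ such that the following holds under Assumptions 3.1–3.3. Let $\eta\in(0,1)$ and $\mu=c_1\eta^2$, and suppose that $\alpha D_{\rm eff}/N_{\rm eff}\le c_2\eta^{10}$. Then with probability at least $1-\eta$:

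(A) The output satisfies
$$\mathcal R(\hat h)\le(4-2\sqrt2+\eta)\cdot\mathrm{OPT}+O(\eta^{-6})\cdot\mathcal E_N .$$

(B) If (6) is instead solved under the nonconvex constraint $Q=bb^\top$, then
$$\mathcal R(\hat w)\le(1+\eta)\cdot\mathrm{OPT}+O(\eta^{-6})\cdot\mathcal E_N .$$

The condition on $D_{\rm eff}$ excludes only a regime where (1) is uninformative. If it fails, the zero predictor already has risk at most
$$2\,\mathrm{OPT}+\|w_*\|_H^2\le2\tau^2/\alpha\lesssim\eta^{-10}\mathcal E_N .$$
Unlike (1), Theorem 5.2 is stated in probability. We have not optimized the powers of $\eta$.

**Applications in the Finite-Dimensional Regime.** Substituting (3) into Theorem 5.2 gives the following.

**Corollary 5.3 (Finite-dimensional regime).** Suppose that $\alpha$, $\sigma^2$, $\lambda_1$, $\|w_*\|$ and $1/\eta$ are bounded by constants. Let $\gamma_0=1/(16\alpha\operatorname{tr}H)$, and let $N_{\rm eff}/d$ exceed a sufficiently large constant. Then with probability at least $1-\eta$,
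$$\mathcal R(\hat h)\le(C_\star+\eta)\,\mathrm{OPT}+O\Big(\frac{d\log N}N\Big).$$

So every factor above $C_\star$ is achievable in polynomial time from $\tilde O(d)$ samples. By Corollary 4.4, every factor below $C_\star$ requires an efficient SQ algorithm to have the accuracy of $d^{2-o(1)}$ samples.

## 6 Comparing the Threshold with GLM-tron

No sharper analysis of GLM-tron can reach $C_\star$.

**Proposition 6.1 (The factor of GLM-tron).**

(A) Under Assumption 3.1, $\mathcal R(w_\circ)\le2\,\mathrm{OPT}$.

(B) Let $d=1$, let $x$ be uniform on $\{\pm1\}$ and let $y\equiv1$. Then $\mathrm{OPT}=1/2$, and GLM-tron with the stepsizes of Section 3 satisfies $\mathbb E\,\mathcal R(w_N)\ge2\,\mathrm{OPT}-O(N_{\rm eff}^{-1/2})$.

The expected GLM-tron update sees the labels only through $\mathbb E[yx]$, which ignores the even part of $\mathbb E[y\mid x]$. The terms $-y_+r+y_-|m|$ in (5) make use of that part.

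## 7 Proof Sketch

**The Relaxation.** Under symmetry, with $Z=x^\top w$,
$$\mathcal R(w)=\mathbb E\big[Z^2/2-yZ-y|Z|+y^2\big].$$
Now let $w$ be random, and suppose that at each $x$ we know only the mean $m$ and the second moment $r^2$ of $Z$. The only undetermined quantity is the mean of $|Z|$, which lies in $[|m|,r]$. The loss (5) takes the favorable endpoint for each sign of the label.

**Upper Bound.** The predictor cannot see the label, so it picks a point a fraction $t$ of the way from $|m|$ to $r$. The worst case is $m=0$. There, a pointwise guarantee with factor $C$ requires $(1-t)^2\le C-1$ for positive labels and $t^2\le2(C-1)$ for negative labels. These conditions can hold together exactly when $C\ge4-2\sqrt2$, and $t=\theta$ is the solution at equality.

For the statistical error, we search only for a correction to the linear estimate $u\approx w_\circ$. The correction needed is small, because $\|w_*-w_\circ\|_H^2\le4\,\mathrm{OPT}$. It is represented by feeding its own linear labels to SGD. The approximation error is then controlled by the bias and variance of SGD, and the complexity of (6) by the variance of SGD. The penalty costs only a small fraction of $\mathrm{OPT}$.

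**Lower Bound.** The hard problems attain both endpoints as $\alpha\to\infty$. Given either label, $Z$ has mean $0$ and variance $1$. Yet $\mathbb E|Z|\to1$ for positive labels and $\mathbb E|Z|\to0$ for negative labels. The first three conditional moments are Gaussian, which hides $v$ from the algorithms of Section 4 when $N\ll d^2$.

If a fraction $p$ of the labels is positive, the best constant has risk $4p(1-p)$, while the neuron with weight $pv$ has risk tending to $1-p^2/2$. The ratio is largest at $p=\theta$, where it equals $4-2\sqrt2$.

## 8 Conclusion

The factor in the misspecified bound of Wu et al. (2023) can be lowered to any constant above $4-2\sqrt2$ in polynomial time, with the same dimension-free statistical error. It cannot be lowered below that value by efficient SQ algorithms, and low-degree tests fail on the same problems. Two questions remain open. One is the exact threshold for a fixed $\alpha\ge3$, which our results place between $C_\star/(1+\alpha^{-1/2})$ and $C_\star$. The other is whether a larger polynomial sample size permits a smaller absolute constant.

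## References

- Bartlett, Long, Lugosi and Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Brennan, Bresler, Hopkins, Li and Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Candès, Strohmer and Voroninski (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*
- Damian, Pillaud-Vivien, Lee and Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Diakonikolas, Kane and Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, Kong and Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.
- Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi (2020a). Approximation schemes for ReLU regression. *COLT*.
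- Diakonikolas, Kane and Zarifis (2020b). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*.
- Diakonikolas, Kane, Pittas and Zarifis (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
- Diakonikolas, Kane, Manurangsi and Ren (2022a). Hardness of learning a single neuron with adversarial label noise. *AISTATS*.
- Diakonikolas, Kontonis, Tzamos and Zarifis (2022b). Learning a single neuron with adversarial label noise via gradient descent. *COLT*.
- Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
- Ge, Kuditipudi, Li and Wang (2019). Learning two-layer neural networks with symmetric inputs. *ICLR*.
- Goel, Klivans and Meka (2018). Learning one convolutional layer with overlapping patches. *ICML*.
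- Goel, Karmalkar and Klivans (2019). Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. *NeurIPS*.
- Guo and Vijayaraghavan (2025). Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349.
- Kakade, Kalai, Kanade and Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- Kunisky, Wein and Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Ledoux and Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liu, Wang and Yan (2026). A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
- Mao and Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- Wang, Zarifis, Diakonikolas and Diakonikolas (2023). Robustly learning a single neuron via sharpness. *ICML*.
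- Wu, Zou, Braverman, Gu and Kakade (2022). The power and limitation of pretraining-finetuning for linear regression under covariate shift. *NeurIPS*.
- Wu, Zou, Chen, Braverman, Gu and Kakade (2023). Finite-sample analysis of learning high-dimensional single ReLU neuron. *ICML*.
- Zadik, Song, Wein and Bruna (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
- Zou, Wu, Braverman, Gu and Kakade (2021). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*.

## Appendix A: Lower Bounds

### A.1 Proof of Lemma 4.2

Given either label, $Z_0$ is symmetric with variance $1$. Hence $x$ is symmetric given $y$, and $H=I$.

For a unit vector $a$, put $s:=\sqrt{1-\delta^2}\,a^\top v$. Then $a^\top x$ has the law of $sZ_0+\sqrt{1-s^2}\,G$. Since $\mathbb EZ_0^4=\theta+(1-\theta)\alpha\le\alpha$,
$$\mathbb E(a^\top x)^4=3+s^4(\mathbb EZ_0^4-3)\le\alpha .$$

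The $L^2$ norm of $\mathrm{ReLU}(x^\top w)$ is $\|w\|/\sqrt2$, so $\sqrt{\mathcal R(w)}\ge\|w\|/\sqrt2-1$. As $\mathcal R(0)=1$, a minimizer $w_*$ exists and has $\|w_*\|^2\le8$. Therefore
$$\mathbb E\big[(y-\mathrm{ReLU}(x^\top w_*))^2xx^\top\big]\preceq(2+2\alpha\|w_*\|^2)I\preceq17\alpha I .$$

Jensen's inequality gives $\mathbb E[|Z|\mid y=1]\ge\sqrt{1-\delta^2}\ge1-\delta$. The triangle inequality gives $\mathbb E[|Z|\mid y=-1]\le2\delta$. Hence
$$\mathbb E[y|Z|]\ge\theta(1-\delta)-2(1-\theta)\delta=\theta-\sqrt2\,\delta .$$
Using $\mathbb E[yZ]=0$ and (4),
$$\mathrm{OPT}\le\mathcal R(\theta v)=1+\frac{\theta^2}2-\theta\,\mathbb E[y|Z|]\le1-\frac{\theta^2}2+\sqrt2\,\theta\delta=(1+\delta)R_\star .$$
Finally, $\operatorname{Var}(y)=4\theta(1-\theta)=C_\star R_\star$. ∎

### A.2 A Moment Bound

In the rest of this appendix, inner products and norms of functions are taken under $P_0$ or its powers. Let $p_v:=dP_v/dP_0$ and $\Gamma(v,v'):=\langle p_v-1,\,p_{v'}-1\rangle$.

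**Lemma A.1.** There is a finite $\chi>0$, depending only on $\alpha$, such that for independent uniform unit vectors $v,v'$ and every integer $j\ge1$,
$$\mathbb E|\Gamma(v,v')|^j\le(4\chi j^2/d^2)^j .$$

*Proof.* We have $p_v(x,y)=f_y(v^\top x)$, where $f_y$ is the density of $Z$ given $y$ relative to $\mathcal N(0,1)$. This conditional law is a finite mixture of Gaussians of variance $\delta^2<1$, so $f_y$ is bounded. Its first three moments are $0,1,0$. In the orthonormal Hermite basis $(\mathrm{He}_i)$ we therefore have
$$f_y=1+\sum_{i\ge4}c_{y,i}\mathrm{He}_i,\qquad \chi:=\sum_{i\ge4}\mathbb E_y[c_{y,i}^2]<\infty .$$
For standard Gaussian $x$, the mean of $\mathrm{He}_i(v^\top x)\mathrm{He}_{i'}(v'^\top x)$ is $(v^\top v')^i$ if $i=i'$, and zero otherwise. So
$$|\Gamma(v,v')|=\Big|\sum_{i\ge4}\mathbb E_y[c_{y,i}^2]\,(v^\top v')^i\Big|\le\chi\,(v^\top v')^4 .$$
It remains to take $n=2j$ in
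$$\mathbb E(v^\top v')^{2n}=\frac{1\cdot3\cdots(2n-1)}{d(d+2)\cdots(d+2n-2)}\le\Big(\frac nd\Big)^n .\qquad∎$$

We set $c_\alpha:=\min\{(32e\chi)^{-1/2},(8e\chi)^{-1}\}$.

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

**One Query.** Fix $\varphi$ with values in $[0,1]$, and let $\psi:=\varphi-\mathbb E_{P_0}\varphi$. Define
$$\Delta_v:=\mathbb E_{P_v}\varphi-\mathbb E_{P_0}\varphi=\langle\psi,p_v-1\rangle .$$
Call $v$ *bad* for $\varphi$ if $\Delta_v^2>\|\psi\|^2/(2N)$. By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E_v\Delta_v^{2j}=\big\langle\psi^{\otimes2j},\,\mathbb E_v(p_v-1)^{\otimes2j}\big\rangle\le\|\psi\|^{2j}\big(\mathbb E\,\Gamma^{2j}\big)^{1/2}\le\|\psi\|^{2j}\Big(\frac{16\chi j^2}{d^2}\Big)^j .$$
Markov's inequality bounds the probability that $v$ is bad by $(32\chi Nj^2/d^2)^j$. Taking $j=\lfloor d/\sqrt{32e\chi N}\rfloor$ gives
$$\Pr[v\text{ is bad for }\varphi]\le e^{-j}\le3\exp(-c_\alpha d/\sqrt N).\tag{7}$$
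This also holds trivially when $j=0$.

Suppose that $v$ is not bad, and write $a=\mathbb E_{P_0}\varphi$ and $a'=\mathbb E_{P_v}\varphi$. Then
$$2N\Delta_v^2\le\|\psi\|^2\le a(1-a)\le a'(1-a')+|\Delta_v| .$$
So either $N\Delta_v^2\le a'(1-a')$ or $N|\Delta_v|\le1$. In both cases $a$ is a legal $\mathrm{VSTAT}(N)$ answer for $P_v$.

**The Whole Algorithm.** Let the oracle for $P_v$ return $\mathbb E_{P_0}\varphi$ whenever this is legal, and $\mathbb E_{P_v}\varphi$ otherwise. Fix the algorithm's random bits and run it with all answers computed under $P_0$. This produces at most $q$ queries and an output $h$, none of which depend on $v$.

Let $\bar h$ be $h$ clipped to $[-1,1]$, and append the function $\varphi_*:=(\bar h(x)-y)^2/4$ to the list of queries. By (7), with the probability stated in the theorem, $v$ is bad for none of these functions. In that case the actual run also outputs $h$. Since $\operatorname{Var}_{P_0}(\varphi_*)\le1/4$,
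$$\mathcal R(h)\ge4\,\mathbb E_{P_v}\varphi_*\ge4\,\mathbb E_{P_0}\varphi_*-\sqrt{2/N}\ge\operatorname{Var}(y)-\sqrt{2/N}.$$
The last step uses the independence of $x$ and $y$ under $P_0$. Averaging over the random bits and applying Lemma 4.2 proves Theorem 4.3.

For the corollary, Lemma 4.2 gives $C\cdot\mathrm{OPT}\le C(1+\alpha^{-1/2})R_\star$, which is below $C_\star R_\star$ by a positive constant. If $q\le\exp(c_\alpha d^{\epsilon/2}/2)$, the theorem gives $\mathcal R(h)\ge C_\star R_\star-o(1)$ with probability $1-o(1)$. For some $v$ this contradicts either form of the guarantee. ∎

### A.4 Proof of Theorem 4.5

The likelihood ratio of the mixture $\mathbb E_vP_v^N$ with respect to $P_0^N$ is
$$\sum_{J\subseteq\{1,\dots,N\}}\pi_J,\qquad \pi_J:=\mathbb E_v\prod_{t\in J}\big(p_v(x_t,y_t)-1\big).$$
The functions $\pi_J$ are mutually orthogonal, with $\pi_\emptyset=1$ and $\|\pi_J\|^2=\mathbb E\,\Gamma^{|J|}$. Those with $|J|>k$ are orthogonal to $f$. By Cauchy–Schwarz, the squared difference of means is at most $\operatorname{Var}_{P_0^N}(f)$ times
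$$\sum_{j=1}^k\binom Nj\mathbb E\,\Gamma^j\le\sum_{j=1}^k\Big(\frac{4e\chi Nk}{d^2}\Big)^j\le\frac{8e\chi Nk}{d^2}\le\frac{Nk}{c_\alpha d^2}.$$
Here we used $\binom Nj\le(eN/j)^j$, Lemma A.1 and $4e\chi Nk/d^2\le1/2$. ∎

## Appendix B: Upper Bound

### B.1 Proof of Lemma 5.1

Put $B:=\mathrm{ReLU}(m)$ and $\Delta:=(r-|m|)/2\ge0$. Then $h:=h_{w,\Sigma}=B+\theta\Delta$, and
$$\ell_{w,\Sigma}=\tfrac12r^2-2yB-2y_+\Delta+y^2,\qquad \tfrac12r^2=\tfrac12m^2+2|m|\Delta+2\Delta^2 .$$
Under $x\mapsto-x$, the function $m$ changes sign and $\Delta$ is unchanged. So
$$\mathbb EB^2=\tfrac12\mathbb Em^2,\qquad 2\,\mathbb E[B\Delta]=\mathbb E[|m|\Delta].\tag{8}$$

**(A)** If $\Sigma=0$, then $\Delta=0$, and (8) gives $L(w,0)=\mathbb E(B-y)^2$.

**(B)** We use (4) and the inequality $(a+b)^2/C_\star\le a^2+b^2/(C_\star-1)$. For $y\ge0$, writing $h-y=(B+\Delta-y)-(1-\theta)\Delta$ gives
$$(h-y)^2/C_\star\le(B+\Delta-y)^2+\Delta^2 .$$
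For $y<0$, writing $h-y=(B-y)+\theta\Delta$ gives
$$(h-y)^2/C_\star\le(B-y)^2+2\Delta^2 .$$
Since $B\Delta\ge0$, in both cases
$$(h-y)^2/C_\star\le\ell_{w,\Sigma}-\tfrac12r^2+B^2+2B\Delta+2\Delta^2 .$$
By (8), the right side has mean $L(w,\Sigma)-\mathbb E[|m|\Delta]\le L(w,\Sigma)$.

**(C)** The function $h-m/2$ is even, so $\mathbb E[(h-y)x]=H(w-w_\circ)/2$. Therefore
$$\tfrac12\|w-w_\circ\|_H^2=\mathbb E\big[(h-y)\,x^\top(w-w_\circ)\big]\le\sqrt{\mathcal R(h)}\,\|w-w_\circ\|_H ,$$
which is the first claim. For either sign of $y$ we have $\ell_{w,\Sigma}\ge r^2/2-(B+\Delta)^2$. By (8),
$$L(w,\Sigma)\ge\mathbb E\big[|m|\Delta+\Delta^2\big]=\tfrac14\mathbb E[r^2-m^2]=\tfrac14\langle H,\Sigma\rangle .\qquad∎$$

Applying (C) to $(w_*,0)$ gives
$$\|w_*-w_\circ\|_H^2\le4\,\mathrm{OPT}.\tag{9}$$

### B.2 The First Stage

Write $\nu:=D_{\rm eff}/N_{\rm eff}$. Since $\min\{1,s^2\}\le s$ for $s\ge0$, we have $\alpha\nu\le\alpha\gamma_0\operatorname{tr}H\le1/8$.

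We use the following bound for linear SGD. It is Corollary 3.4 of Wu et al. (2022), as restated in Appendix B.4 of Wu et al. (2023), with the spectral cutoff placed at $1/(\gamma_0N_{\rm eff})$.

**Lemma B.1 (Wu et al., 2022).** Suppose that Assumption 3.2 holds, $N>100$, and the stepsize starts at $\gamma_0<1/(4\alpha\operatorname{tr}H)$ and is halved every $N_{\rm eff}$ steps. Let $A_0=aa^\top$ and
$$A_t=\mathbb E\big[(I-\gamma_txx^\top)A_{t-1}(I-\gamma_txx^\top)\big]+\gamma_t^2s^2H .$$
Then
$$\langle H,A_N\rangle\lesssim\Big\|\prod_{t=1}^N(I-\gamma_tH)a\Big\|_H^2+(\alpha\|a\|_H^2+s^2)\,\nu .$$

We apply it with stepsizes $\gamma_t/2$, which can only decrease $\nu$. Let $X\in\mathbb R^{N\times d}$ have rows $x_1^\top,\dots,x_N^\top$, and define
$$V:=\operatorname{tr}(S^\top HS),\qquad b_*:=\frac{X(w_*-w_\circ)}{\sqrt N},\qquad \tilde w:=u+Tb_* .$$

**Lemma B.2.** With probability at least $1-\eta/2$,
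$$V\lesssim\frac\nu\eta,\qquad \|b_*\|^2+\|Tb_*\|_H^2\lesssim\frac{\mathrm{OPT}}\eta,\qquad \|\tilde w-w_*\|_H^2\lesssim\frac{\mathcal E_N}\eta,$$
and consequently $\|u-w_*\|_H^2+\|u-w_\circ\|_H^2\lesssim(\mathrm{OPT}+\mathcal E_N)/\eta$.

*Proof.* The matrix $\mathbb E[SS^\top]$ is the $A_N$ of Lemma B.1 with $a=0$ and $s=1$. Hence $\mathbb EV\lesssim\nu$.

For a fixed vector $a$, the vector $SXa-a$ is the error of noiseless linear SGD with target $a$. Lemma B.1 with $s=0$ gives
$$\mathbb E\|SXa-a\|_H^2\lesssim\Big\|\prod_t\Big(I-\frac{\gamma_t}2H\Big)a\Big\|_H^2+\alpha\|a\|_H^2\,\nu.\tag{10}$$
The right side is $O(\|a\|_H^2)$. Since $Tb_*=SX(w_*-w_\circ)$, (9) and (10) give $\mathbb E\|Tb_*\|_H^2\lesssim\mathrm{OPT}$. Also $\mathbb E\|b_*\|^2=\|w_*-w_\circ\|_H^2\le4\,\mathrm{OPT}$.

Next let $\xi:=2y-x^\top w_\circ$, so that $\mathbb E[\xi x]=0$. We can write
$$\xi=2\big(y-\mathrm{ReLU}(x^\top w_*)\big)+|x^\top w_*|+x^\top(w_*-w_\circ).$$
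Assumptions 3.2 and 3.3 and (9) then give $\mathbb E[\xi^2xx^\top]\preceq12\tau^2H$. With $\boldsymbol\xi:=(\xi_1,\dots,\xi_N)^\top$, the definitions yield
$$\tilde w=SXw_*+S\boldsymbol\xi .$$
The vector $S\boldsymbol\xi$ is the last term of the sequence $e_0=0$,
$$e_t=\Big(I-\frac{\gamma_t}2x_tx_t^\top\Big)e_{t-1}+\frac{\gamma_t}2\xi_tx_t .$$
Each $e_{t-1}$ has mean zero and is independent of $(x_t,y_t)$, so the cross terms in $\mathbb E[e_te_t^\top]$ vanish. By induction, $\mathbb E[e_te_t^\top]$ is dominated by the recursion of Lemma B.1 with $a=0$ and $s^2=12\tau^2$. Thus $\mathbb E\|S\boldsymbol\xi\|_H^2\lesssim\tau^2\nu$. Together with (10) for $a=w_*$, this gives $\mathbb E\|\tilde w-w_*\|_H^2\lesssim\mathcal E_N$.

Markov's inequality proves the three displayed bounds. The last claim follows from $u=\tilde w-Tb_*$ and (9). ∎

### B.3 The Second Stage

In this subsection we condition on the first stage. Define
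$$\phi:=T^\top x,\qquad z:=u^\top x,\qquad \Phi:=\mathbb E[\phi\phi^\top]=T^\top HT,\qquad \kappa^2:=(\tau^2+\alpha\|u\|_H^2)V .$$
Note that $\operatorname{tr}\Phi=NV$. Let $\mathbb Gf$ denote the population mean of $f$ minus its mean over the second sample.

We now index the lifted loss by $(b,Q)\in\mathcal K$. Since $m=z+b^\top\phi$ and $r^2=z^2+2z\,b^\top\phi+\phi^\top Q\phi$,
$$\ell_{b,Q}-\ell_{0,0}=\tfrac12\phi^\top Q\phi+F_{b,Q},\tag{11}$$
where
$$F_{b,Q}:=(z-y)\,b^\top\phi+y_-\big(|z+b^\top\phi|-|z|\big)-y_+\big(r-|z|\big).$$

**Lemma B.3.** For every $\varrho>0$:

(A) $\displaystyle\mathbb E\sup_{(b,Q)\in\mathcal K}\frac{|\mathbb GF_{b,Q}|}{\varrho^2+\operatorname{tr}Q}\lesssim\frac\kappa\varrho$;

(B) $\mathbb E\sup\big\{\mathbb G[(\beta^\top\phi)^2]:\ \beta^\top(\Phi+I)\beta\le1\big\}\lesssim(\alpha V)^{1/3}$;

(C) $\mathbb E\,\big|\mathbb G[(b_*^\top\phi)^2]\big|\le\sqrt{\alpha V}\;b_*^\top(\Phi+I)b_*$.

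*Proof.* Let $a=a(x,y)$ be a weight. Let $g(s)=g(x,y,s)$ be $1$-Lipschitz in $s$, with $g(0)=0$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|\beta\|\le\varrho}\big|\mathbb G[a\,g(\beta^\top\phi)]\big|\le4\varrho\sqrt{\mathbb E[a^2\|\phi\|^2]/N}.\tag{12}$$

**(A)** Assumptions 3.2 and 3.3 give $\mathbb E[y^2xx^\top]\preceq2\tau^2H$ and $\mathbb E[z^2xx^\top]\preceq\alpha\|u\|_H^2H$. So for $a\in\{z-y,\,y_-,\,y_+\}$, the right side of (12) is $O(\varrho\kappa)$. Split $\mathbb R^N$ into the ball of radius $\varrho$ and the shells $2^{j-1}\varrho<\|\beta\|\le2^j\varrho$ for $j\ge1$. Then
$$\mathbb E\sup_{\beta}\frac{|\mathbb G[a\,g(\beta^\top\phi)]|}{\varrho^2+\|\beta\|^2}\lesssim\sum_{j\ge0}\frac{2^j\varrho\kappa}{4^j\varrho^2}\lesssim\frac\kappa\varrho.\tag{13}$$
Since $\|b\|^2\le\operatorname{tr}Q$, this handles the first two terms of $F_{b,Q}$.

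For the third term, let $g_t(s):=|tz+s|-|tz|$ for $t\in\mathbb R$. Let $W_t$ be the supremum in (13) for $a=y_+$ and $g=g_t$. Given $(b,Q)$, draw independent $t\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,Q-bb^\top)$, and put $\beta:=tb+\zeta$. For each fixed $x$, the variable $tz+\beta^\top\phi$ is $\mathcal N(0,r^2)$. Hence
$$r-|z|=\sqrt{\pi/2}\;\mathbb E_{t,\zeta}\,g_t(\beta^\top\phi).$$
Also $\mathbb E_\zeta\|\beta\|^2\le(1+t^2)\operatorname{tr}Q$. It follows that
$$\big|\mathbb G[y_+(r-|z|)]\big|\le\sqrt{\pi/2}\,(\varrho^2+\operatorname{tr}Q)\;\mathbb E_t\big[(1+t^2)W_t\big].$$
The last factor does not depend on $(b,Q)$. By (13) and Fubini's theorem, its mean is $O(\kappa/\varrho)$.

**(B)** For $M>0$, the function $s\mapsto\min\{s^2,M^2\}$ is $2M$-Lipschitz and lies between $s^2-s^4/M^2$ and $s^2$. On the given ellipsoid, $\|\beta\|\le1$ and $\mathbb E(\beta^\top\phi)^4\le\alpha$. So
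$$\mathbb G[(\beta^\top\phi)^2]\le\frac\alpha{M^2}+\mathbb G\big[\min\{(\beta^\top\phi)^2,M^2\}\big].$$
By (12), the expected supremum is at most $\alpha/M^2+8M\sqrt V$. Optimizing over $M$ proves (B).

**(C)** By Assumption 3.2, the standard deviation of $\mathbb G[(b_*^\top\phi)^2]$ is at most $\sqrt{\alpha/N}\,\|Tb_*\|_H^2$. Since $\|Tb_*\|_H\le\sqrt{NV}\,\|b_*\|$, this is at most $\sqrt{\alpha V}\,\|b_*\|\,\|Tb_*\|_H$, which implies (C). ∎

### B.4 Proof of Theorem 5.2

Work on the event of Lemma B.2. There $\alpha V\lesssim c_2\eta^9$. Also $\alpha\|u\|_H^2\lesssim(\tau^2+\alpha\mathcal E_N)/\eta$, so
$$\kappa^2\lesssim\frac{\tau^2\nu+\alpha\nu\,\mathcal E_N}{\eta^2}\lesssim\frac{\mathcal E_N}{\eta^2}.$$
Recall that $\mu=c_1\eta^2$, where $c_1$ is fixed at the end. Take $c_2$ sufficiently small in terms of $c_1$, and let $\varrho$ be a sufficiently large absolute constant times $\kappa/(\mu\eta)$. (If $\kappa=0$, then $F_{b,Q}=0$ and $\varrho=0$ suffices.)

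Apply Markov's inequality to each part of Lemma B.3, with failure probability $\eta/6$. With conditional probability at least $1-\eta/2$, for all $(b,Q)\in\mathcal K$,
$$|\mathbb GF_{b,Q}|\le\frac\mu2(\varrho^2+\operatorname{tr}Q),\qquad \mathbb G[\phi^\top Q\phi]\le\mu\langle\Phi+I,Q\rangle,\qquad \big|\mathbb G[(b_*^\top\phi)^2]\big|\le\mu\,b_*^\top(\Phi+I)b_*.\tag{14}$$
The middle bound extends from rank one to all $Q\succeq0$ by the spectral decomposition.

Let $(\hat b,\hat Q)$ solve (6), and put $\Lambda:=L(\hat w,\hat\Sigma)$. The point $(b_*,b_*b_*^\top)$ is feasible, and by Lemma 5.1(A) its lifted risk is $\mathcal R(\tilde w)$. Optimality, (11) and (14) give
$$\begin{aligned}\Lambda-\mathcal R(\tilde w)&\le\mu\big(\|b_*\|^2-\operatorname{tr}\hat Q\big)+\frac\mu2\big(\varrho^2+2\operatorname{tr}\hat Q+\langle\Phi,\hat Q\rangle\big)+\frac\mu2\big(\varrho^2+2\|b_*\|^2+\|Tb_*\|_H^2\big)\\&=\mu\varrho^2+2\mu\|b_*\|^2+\frac\mu2\|Tb_*\|_H^2+\frac\mu2\langle\Phi,\hat Q\rangle .\end{aligned}$$
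By Lemma 5.1(B) and (C), and since $8C_\star+4<14$,
$$\langle\Phi,\hat Q\rangle=\|\hat w-u\|_H^2+\langle H,\hat\Sigma\rangle\le2\|u-w_\circ\|_H^2+14\Lambda .$$
Substituting this and using Lemma B.2,
$$(1-7\mu)\Lambda\le\mathcal R(\tilde w)+\mu\varrho^2+O(\mu/\eta)\,(\mathrm{OPT}+\mathcal E_N),$$
where the implied constant does not depend on $c_1$ or $c_2$.

Since ReLU is $1$-Lipschitz,
$$\mathcal R(\tilde w)\le\Big(1+\frac\eta4\Big)\mathrm{OPT}+\Big(1+\frac4\eta\Big)\|\tilde w-w_*\|_H^2\le\Big(1+\frac\eta4\Big)\mathrm{OPT}+O(\eta^{-2})\,\mathcal E_N .$$
Moreover, $\mu\varrho^2\lesssim\kappa^2/(\mu\eta^2)\lesssim\mathcal E_N/(c_1\eta^6)$. For a sufficiently small absolute constant $c_1$ we obtain
$$\Lambda\le(1+\eta/2)\,\mathrm{OPT}+O(\eta^{-6})\,\mathcal E_N.\tag{15}$$
Part (A) follows from Lemma 5.1(B), because $C_\star<2$.

The comparison point satisfies $Q=bb^\top$. So on the same event, (15) also holds for a minimizer under that constraint. For such a minimizer $\Lambda=\mathcal R(\hat w)$ by Lemma 5.1(A), which proves part (B). ∎

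## Appendix C: Proof of Proposition 6.1

**(A)** Put $a:=w_*-w_\circ$ and $e:=y-\mathrm{ReLU}(x^\top w_*)+x^\top a/2$. Symmetry gives $\mathbb E[ex]=0$, so
$$\mathrm{OPT}=\mathbb Ee^2+\tfrac14\|a\|_H^2 .$$
We also have
$$y-\mathrm{ReLU}(x^\top w_\circ)=e+\tfrac12\big(|x^\top w_*|-|x^\top w_\circ|\big).$$
The last term is at most $|x^\top a|/2$ in absolute value. Hence $\mathcal R(w_\circ)\le2\,\mathbb Ee^2+\|a\|_H^2/2=2\,\mathrm{OPT}$.

**(B)** Here $H=\alpha=1$ and $\mathcal R(w)=1-|w|+w^2/2$, so $\mathrm{OPT}=1/2$. The GLM-tron update satisfies
$$\mathbb E[w_t^2\mid w_{t-1}]=(1-\gamma_t)w_{t-1}^2+\gamma_t^2\mathcal R(w_{t-1})\le(1-\gamma_t/4)^2w_{t-1}^2+\gamma_t^2 .$$
Lemma B.1 with stepsizes $\gamma_t/4$, $a=0$ and $s=4$ gives $\mathbb Ew_N^2\lesssim1/N_{\rm eff}$. Therefore
$$\mathbb E\,\mathcal R(w_N)\ge1-\mathbb E|w_N|\ge2\,\mathrm{OPT}-O(N_{\rm eff}^{-1/2}).\qquad∎$$
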